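# Repeated Games Between Two Uninformed Players: Learning and the Division of Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A zero-sum matrix game with random, publicly observed rewards depends on a parameter from a finite set and is played $n$ times. Shimkin and Shwartz bounded the loss of an uninformed player who faces an informed opponent. We ask what happens when neither player is informed and both play optimally under a common prior. In every such model the loss under each parameter is $O(\log n)$ for most priors. It can nevertheless be linear for a dense set of priors. When the stage games have unique optimal actions, the coefficient of $\log n$ in the value is governed by a deterministic game in which the player who lags behind in evidence must buy the next experiment. We give conditions under which the coefficient converges, and a closed formula for the basic case. In an example with five parameters, it changes sign infinitely often.

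**Key words:** repeated matrix games, symmetric incomplete information, adaptive control, strategic experimentation.

## 1 Introduction

Shimkin and Shwartz [14] study a repeated matrix game whose reward distributions depend on an unknown parameter $\theta$. Player 1 is judged by his *loss*, the amount by which his expected total reward falls short of $n$ times the value $v(\theta)$. They show that a likelihood estimator biased towards parameters of high value keeps the loss to $O(\log n)$. The best coefficient is the subject of [15]. Their model makes the worst-case assumption that player 2 knows $\theta$.

Suppose instead that the players share a prior, and that each plays optimally against the other. Two new questions arise.

First, do they learn the value of the game? An informed opponent can make the loss nonnegative under every parameter, so a small average loss means a small loss under each. With two uninformed players, large losses of opposite signs may cancel.

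Second, who pays for what they learn? Player 1 needs to rule out parameters of higher value, and player 2 parameters of lower value. Every experiment is public, so each would like the other to perform it.

For repeated games with symmetric information, the existence of a limiting average value is classical [8, 5, 13]. It may fail if the hidden state changes over time [17]. Applying [14] to each player shows that the total value in our model is $nE\,v(\theta)+O(\log n)$. We know of no earlier result on the logarithmic term, or on the losses under individual parameters. Exact coefficients are known for one decision maker [10, 1]. Recent work on unknown matrix games treats an arbitrary, hence possibly informed, opponent [11, 16], or two players who follow prescribed algorithms [6]. Free riding and incomplete learning are central themes of strategic experimentation [3, 7], in games that are not zero-sum.

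We answer the first question for all finite models. On average over priors, optimal play has absolute loss $O(\log n)$ (Theorem 4.1). The proof applies the value bias of [14, 9] to the prior. The derivative of the value with respect to this bias measures the time spent in ignorance, and a function of size $O(\log n)$ cannot increase steeply at many points. Exceptional priors do exist, and they can be dense (Theorem 4.2).

For the second question we introduce a deterministic *purchase game*. Near any parameter with unique optimal actions and finite divergences, it bounds the logarithmic term from both sides (Theorem 5.1). The bounds meet under a linear feasibility condition (Theorem 5.2). Without that condition the coefficient need not exist, and the identity of the net payer may alternate forever as the horizon grows (Theorem 5.3).

Section 2 defines the game and Section 3 gives two preliminary bounds. Sections 4 and 5 treat the two questions in turn. The proof of Theorem 5.1 occupies Section 6, and Section 7 lists what remains open.

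**Notation:** For a matrix $M$ we write $M(x,y)=\sum x_iM(i,j)y_j$, and similarly $M(x,j)$ and $M(i,y)$, also for signed vectors. The all-ones vector is $\mathbf 1$, and $\mathbf 1_j$ is a unit vector. Unless stated otherwise, $C$ and $\delta$ denote positive constants that depend only on the model and may change from line to line. Throughout, $n\ge2$.

## 2 The Model

The action sets $\mathcal I,\mathcal J$, the parameter set $\Theta$ and the reward set $\mathcal A\subset\mathbb R$ are finite. In the matrix game $G(\theta)$, the actions $(i,j)$ give player 1 a reward with law $p_{\theta,i,j}$ and mean $A_\theta(i,j)$. The value of $G(\theta)$ is $v(\theta)$, and the one-stage loss is $d_\theta(i,j)=v(\theta)-A_\theta(i,j)$. A cell $(i,j)$ *separates* $\theta$ and $\theta'$ if $p_{\theta,i,j}\ne p_{\theta',i,j}$.

In the game $\Gamma_n(q)$, a parameter $\tilde\theta$ is drawn from the prior $q$ and is told to neither player. Then $G(\tilde\theta)$ is played $n$ times. Before stage $t$ both players know $q$, $n$ and the history $h_t=(i_s,j_s,a_s)_{s<t}$ of actions and rewards. For strategies $\sigma,\tau$ put
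$$L_n^{\sigma,\tau}(\theta)=E_\theta^{\sigma,\tau}\sum_{t=1}^n d_\theta(i_t,j_t),\qquad W_n(q)=\min_\sigma\max_\tau\sum_\theta q(\theta)L_n^{\sigma,\tau}(\theta).$$
The game is finite, and its value in total reward is $n\sum q(\theta)v(\theta)-W_n(q)$. An *optimal pair* is a saddle point $(\sigma,\tau)$. Define
$$\mathcal L_n(q)=\max\Big\{\sum_\theta q(\theta)\,|L_n^{\sigma,\tau}(\theta)|:\ (\sigma,\tau)\text{ is optimal in }\Gamma_n(q)\Big\}.$$
We extend $W_n$ and $\mathcal L_n$ to nonnegative vectors $q$ by homogeneity.

Let $P$ and $E$ refer to the joint law of $\tilde\theta$ and the play, and let $\pi_t$ be the posterior given $h_t$. We use the following standard facts.

- The posterior is a martingale. It is also the law of $\tilde\theta$ given $(h_t,i_t,j_t)$.
- After any history of positive probability, an optimal pair continues as an optimal pair of $\Gamma_{n-t+1}(\pi_t)$.
- The first mixed action of an optimal strategy in $\Gamma_m(q)$ is optimal in the loss matrix
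$$\sum_\theta q(\theta)d_\theta(i,j)+E\big(W_{m-1}(\pi_2)\mid i,j\big),\qquad W_0=0.\tag{2.1}$$

## 3 Preliminaries: Two A Priori Bounds

**Lemma 3.1** *There is a constant $C_0$ such that $|W_m(q)|\le C_0\log n$ for all priors $q$ and all $m\le n$.*

**Proof:** By [14, Theorem 5.1], player 1 has a strategy $\bar\sigma$ with $\max_\tau L_m^{\bar\sigma,\tau}(\theta)=O(\log m)$ for every $\theta$. This gives the upper bound. For the lower bound, exchange the players. □

Let $\chi_t(\theta,\theta')$ be the indicator that $(i_t,j_t)$ separates $\theta$ and $\theta'$, and set
$$\Delta_t=\sum_{\theta,\theta'}\pi_t(\theta)\pi_t(\theta')\chi_t(\theta,\theta').$$
The next lemma is a standard Hellinger estimate.

**Lemma 3.2** *For all $q,\sigma,\tau$ and $n$,*
$$E\sum_t\Delta_t\le C\qquad\text{and}\qquad E\sum_t\|\pi_{t+1}-\pi_t\|_1\le C.$$

**Proof:** Fix $\theta\neq\theta'$ and put $\psi_t=\sqrt{\pi_t(\theta)\pi_t(\theta')}$. By Bayes' rule,
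$$E(\psi_{t+1}\mid h_t,i_t,j_t)=\psi_t\sum_a\sqrt{p_{\theta,i_t,j_t}(a)\,p_{\theta',i_t,j_t}(a)}\le\psi_t\big(1-\delta\chi_t(\theta,\theta')\big).\tag{3.1}$$
Thus $E\sum_t\psi_t\chi_t\le1/\delta$, and the first bound follows from $\psi_t^2\le\psi_t$. For the second bound,
$$E\big(\|\pi_{t+1}-\pi_t\|_1\mid h_t,i_t,j_t\big)=\sum_\theta\pi_t(\theta)\Big\|p_{\theta,i_t,j_t}-\sum_{\theta'}\pi_t(\theta')p_{\theta',i_t,j_t}\Big\|_1\le2\Delta_t.\qquad\square$$

## 4 Learning Under Optimal Play

Let $w(\theta)$ be the number of parameters whose value is below $v(\theta)$. For $\kappa\in[1,2]$ define the (unnormalized) *value-biased prior* $q_\kappa(\theta)=\kappa^{w(\theta)}q(\theta)$.

**Theorem 4.1** *In every model:*

*(i) $\int_1^2\mathcal L_n(q_\kappa)\,d\kappa\le C\log n$ for every prior $q$.*

*(ii) $\int\mathcal L_n(q)\,dq\le C\log n$, where $dq$ is the uniform distribution on priors.*

In particular, at each horizon the fraction of priors with $\mathcal L_n(q)>K\log n$ is at most $C/K$. The proof starts from a description of the individual losses.

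**Lemma 4.1** *For every optimal pair in $\Gamma_n(q)$ and every $\varphi:\Theta\to\mathbb R$,*
$$\Big|\sum_\theta q(\theta)\varphi(\theta)L_n^{\sigma,\tau}(\theta)-E\sum_{t=1}^n\mathrm{Cov}_{\pi_t}(\varphi,v)\Big|\le C\|\varphi\|_\infty\log n.$$

**Proof:** Put $\bar\varphi_t=\sum_\theta\pi_t(\theta)\varphi(\theta)$ and $\bar d_t=\sum_\theta\pi_t(\theta)d_\theta(i_t,j_t)$. Given $(h_t,i_t,j_t)$, the expectation of $\varphi(\tilde\theta)d_{\tilde\theta}(i_t,j_t)$ is
$$\mathrm{Cov}_{\pi_t}(\varphi,v)-\mathrm{Cov}_{\pi_t}\big(\varphi,A_\cdot(i_t,j_t)\big)+\bar\varphi_t\bar d_t.$$
The middle term is at most $C\|\varphi\|_\infty\Delta_t$ in absolute value, so Lemma 3.2 bounds its expected sum.

For the last term put $X_t=W_{n-t+1}(\pi_t)$. Optimality gives $E(\bar d_t\mid h_t)=E(X_t-X_{t+1}\mid h_t)$. Since $X_{n+1}=0$, summation by parts yields
$$E\sum_t\bar\varphi_t\bar d_t=\bar\varphi_1X_1+E\sum_t(\bar\varphi_{t+1}-\bar\varphi_t)X_{t+1}.$$
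Lemmas 3.1 and 3.2 bound this by $C\|\varphi\|_\infty\log n$ in absolute value. □

**Proof of Theorem 4.1:** For every distribution $\pi$,
$$\mathrm{Cov}_\pi(\varphi,v)=\sum_{v(\theta)>v(\theta')}\pi(\theta)\pi(\theta')\big(\varphi(\theta)-\varphi(\theta')\big)\big(v(\theta)-v(\theta')\big).$$
Hence $\mathrm{Cov}_\pi(\varphi,v)\le2\,\mathrm{Cov}_\pi(w,v)$ whenever $\|\varphi\|_\infty\le1$. Apply Lemma 4.1 to $\varphi=\operatorname{sign}L_n^{\sigma,\tau}$ and to $w$. For every optimal pair at $q_\kappa$ we obtain
$$\sum_\theta q_\kappa(\theta)|L_n^{\sigma,\tau}(\theta)|\le2\sum_\theta q_\kappa(\theta)w(\theta)L_n^{\sigma,\tau}(\theta)+C\log n.\tag{4.1}$$

The normal form of the game at $q_\kappa$ is a loss matrix $Q_\kappa$ whose entries are polynomials in $\kappa$. The optimal mixed pairs that attain $\mathcal L_n(q_\kappa)$ therefore form a semialgebraic correspondence with nonempty values. Such a correspondence has a selection $(\sigma_\kappa,\tau_\kappa)$ that is continuously differentiable outside a finite set [4, Chapters 6 and 7].

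At a point of differentiability, $\kappa'\mapsto Q_\kappa(\sigma_{\kappa'},\tau_\kappa)$ has a minimum at $\kappa'=\kappa$, and $\kappa'\mapsto Q_\kappa(\sigma_\kappa,\tau_{\kappa'})$ has a maximum there. Both derivatives vanish, so
$$\kappa\frac{d}{d\kappa}W_n(q_\kappa)=\kappa\,\frac{dQ_\kappa}{d\kappa}(\sigma_\kappa,\tau_\kappa)=\sum_\theta q_\kappa(\theta)w(\theta)L_n^{\sigma_\kappa,\tau_\kappa}(\theta).$$
Substitute this in (4.1), divide by $\kappa$ and integrate. Since $W_n(q_\kappa)$ is Lipschitz in $\kappa$,
$$\int_1^2\mathcal L_n(q_\kappa)\frac{d\kappa}{\kappa}\le2\big(W_n(q_2)-W_n(q_1)\big)+C\log n.$$
Lemma 3.1 now gives (i).

For (ii), integrate (i) over $q\in[0,1]^\Theta$. The map $q\mapsto q_\kappa$ has bounded Jacobian, and the image of the cube contains the cube. So the integral of $\mathcal L_n$ over the cube is $O(\log n)$, and (ii) follows by homogeneity. □

The averaging cannot be removed. In the sense of Baire category, the typical prior may behave in the opposite way.

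**Theorem 4.2** *There is a model with $\Theta=\{+,-\}$ and two actions per player such that:*

*(i) For a dense set of priors, all optimal pairs satisfy $L_n^{\sigma,\tau}(+)\ge\gamma n$ for large $n$, where $\gamma>0$ depends on the prior.*

*(ii) For any sequence $\epsilon_n\to0$ there is a dense $G_\delta$ set of priors for which, at infinitely many $n$, all optimal pairs satisfy $L_n^{\sigma,\tau}(+)>\epsilon_nn$.*

**Proof:** The actions are $0$ and $1$. The cell $(0,0)$ pays $0$. In every other cell a signal $s$ is drawn. Under $+$ it equals $1,-1,2,-2$ with probabilities $\frac27,\frac17,\frac37,\frac17$. Under $-$ its sign is reversed. With $\mu=5/7$, the rewards in the cells $(1,0)$, $(0,1)$, $(1,1)$ are $2s/\mu-1$, $2s/\mu+1$ and $s/\mu$. Thus
$$A_+=\begin{pmatrix}0&3\\1&1\end{pmatrix},\qquad A_-=\begin{pmatrix}0&-1\\-3&-1\end{pmatrix},\qquad v(\pm)=\pm1.$$

Identify a prior with its mass on $+$. Exchanging both the players and the parameters gives $W_m(1-q)=-W_m(q)$. At $q=\frac12$ the next posterior is symmetric about $\frac12$ in every cell, so the matrix (2.1) is $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Action $0$ is strictly dominant there for both players. Hence an optimal pair never leaves the posterior $\frac12$.

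The priors with odds $2^a3^b$, $a,b\in\mathbb Z$, are dense. For each of them, some finite string of signals brings the odds to $1$. Draw the successive signals in advance. With positive probability, independent of $n$ and of the strategies, they begin with this string. On that event $\pi_t$ stays in a fixed finite subset of $(0,1)$. Lemma 4.1, applied to the indicator of $+$, gives
$$q\,L_n^{\sigma,\tau}(+)\ge2E\sum_t\pi_t(1-\pi_t)-C\log n,$$
which proves (i).

Let $O_n$ be the set of priors at which all optimal pairs have $L_n^{\sigma,\tau}(+)>\epsilon_nn$. It is open, because the correspondence of optimal pairs has a compact graph. By (i), each union $\bigcup_{n\ge m}O_n$ is dense. Baire's theorem gives (ii). □

**Discussion:** This example satisfies Condition $C_1$ of [14], so the plain maximum likelihood strategy has bounded worst-case loss in it [14, Theorem 4.1]. Learning is therefore easy. It stops because, at one belief, neither player expects to profit from it. This resembles the confounding beliefs of [12], except that it involves no discounting.

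## 5 The Division of the Cost

Fix $\theta_0\in\Theta$, write $d=d_{\theta_0}$, and let
$$I_\theta(i,j)=\sum_a p_{\theta_0,i,j}(a)\log\frac{p_{\theta_0,i,j}(a)}{p_{\theta,i,j}(a)}.$$
We call $\theta_0$ *regular* if all these divergences are finite and the players have unique optimal mixed actions $x^*,y^*$ in $G(\theta_0)$. Assume this, and let $\mathcal I^*,\mathcal J^*$ be their supports.

A *rival* is a parameter $\theta$ with $v(\theta)\ne v(\theta_0)$ that no cell of $\mathcal I^*\times\mathcal J^*$ separates from $\theta_0$. Let $B^+$ and $B^-$ be the sets of rivals of higher and lower value, and let $B=B^+\cup B^-$.

A *probe* is an action $i\notin\mathcal I^*$ or $j\notin\mathcal J^*$. Each probe has a price and an information vector:
$$\alpha_i=d(i,y^*),\quad f_i=\big(I_\theta(i,y^*)\big)_{\theta\in B};\qquad \beta_j=-d(x^*,j),\quad g_j=\big(I_\theta(x^*,j)\big)_{\theta\in B}.$$
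The prices are positive by strict complementarity (see [14, (2.7)]). If $\theta\in B^+$, some row satisfies $A_\theta(i,y^*)\ge v(\theta)>A_{\theta_0}(i,y^*)$. That row is a probe with $f_i(\theta)>0$. Likewise, every $\theta\in B^-$ has a probe with $g_j(\theta)>0$.

**The purchase game.** A position $r\in\mathbb R^B$ lists the evidence still needed against each rival. Put $r^\pm=\max\big(\{0\}\cup\{r(\theta):\theta\in B^\pm\}\big)$. The position is terminal if $r^+=r^-=0$. Otherwise player 1 moves if $r^+\ge r^-$, and player 2 moves if $r^+<r^-$.

A probe is *useful* if its vector is positive at some $\theta$ with $r(\theta)>0$. The mover must buy one of his useful probes, and he pays its price to the opponent. The net payment of player 1 under optimal play is therefore
$$U(r)=\begin{cases}0&\text{if } r\text{ is terminal},\\ \min_{i\text{ useful}}\ [\,\alpha_i+U(r-f_i)\,]&\text{if player 1 moves},\\ \max_{j\text{ useful}}\ [\,-\beta_j+U(r-g_j)\,]&\text{if player 2 moves}.\end{cases}$$

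Call the greatest length of a sequence of useful purchases, made by either player in any order, the *depth* of $r$. It is at most $C(1+r^++r^-)$, so $U$ is well defined. Note that $U(r)$ depends only on the positive part of $r$.

The first part of the next lemma says that nobody gains by buying out of turn.

**Lemma 5.1** *(i) For every position and all probes,*
$$-\beta_j+U(r-g_j)\le U(r)\le\alpha_i+U(r-f_i).$$
*(ii) $U$ is nondecreasing in the coordinates in $B^+$ and nonincreasing in those in $B^-$.*

**Proof:** (i) Subtracting the vector of a probe that is not useful leaves $U$ unchanged, so its inequality is trivial. For useful $i$ and $j$, induction on the depth gives
$$-\beta_j+U(r-g_j)\le\alpha_i-\beta_j+U(r-f_i-g_j)\le\alpha_i+U(r-f_i).$$
Since $U(r)$ is either the largest left side or the smallest right side, (i) follows.

(ii) Let $r\le\tilde r$ on $B^+$ and $r\ge\tilde r$ on $B^-$. We use induction on the sum of the depths. If player 1 moves at $\tilde r$ and $i$ is optimal there, then
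$$U(\tilde r)=\alpha_i+U(\tilde r-f_i)\ge\alpha_i+U(r-f_i)\ge U(r).$$
The case in which player 2 moves at $r$ is symmetric. In the remaining case $\tilde r^+\ge r^+\ge r^-\ge\tilde r^-$. As player 1 does not move at $\tilde r$, this position is terminal, and so is $r$. □

Let $e\in\mathbb R^B$ equal $1$ on $B^+$ and $-1$ on $B^-$. The following theorem is proved in Section 6.

**Theorem 5.1** *Let $\theta_0$ be regular. There are constants $H\geq 1$ and $C$ with the following property. For every integer $N\ge H$ there exist $\epsilon>0$ and $n_0$ such that, for all $n\ge n_0$ and all positive priors with $q(\theta_0)\ge1-\epsilon$,*
$$U(r-He)-C\ \le\ N\,\frac{W_n(q)}{\log n}\ \le\ U(r+He)+C,\qquad\text{where }\ r(\theta)=N\,\frac{\log(nq(\theta))}{\log n}.$$

For a fixed prior, $r$ tends to $N\mathbf 1$. The two bounds then differ only in which player receives a bounded head start. The next condition ensures that such a head start has bounded worth.

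**Condition $D(\theta_0)$:** There are $s_i,t_j\ge0$ such that $u=\sum s_if_i-\sum t_jg_j$ satisfies $u(\theta)>u(\theta')$ for all $\theta\in B^+$ and $\theta'\in B^-$.

It holds, for example, if either player has a mixture of probes that is more informative about each of his own rivals than about any of his opponent's.

**Theorem 5.2** *(i) Let $\theta_0$ be regular and satisfy $D(\theta_0)$. Then $U(N\mathbf 1)=c(\theta_0)N+O(1)$ for some number $c(\theta_0)$. As $q(\theta_0)\to1$ through positive priors,*
$$\limsup_{n\to\infty}\Big|\frac{W_n(q)}{\log n}-c(\theta_0)\Big|\to0.$$

*(ii) Suppose every $\theta$ is regular and satisfies $D(\theta)$. Suppose also that every two parameters are separated by some cell of each row and by some cell of each column. Then for every positive prior,*
$$\lim_{n\to\infty}\frac{W_n(q)}{\log n}=\sum_\theta q(\theta)c(\theta).$$

**Proof:** (i) Let $\bar c=\limsup_{q(\theta_0)\to1}\limsup_nW_n(q)/\log n$, and define $\underline c$ with lower limits. Both are finite by Lemma 3.1. Put $H'=H+1$. Theorem 5.1 and Lemma 5.1(ii) give
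$$U(N\mathbf 1-H'e)-C\le N\underline c\le N\bar c\le U(N\mathbf 1+H'e)+C.$$

After perturbing and scaling, we may take the $s_i,t_j$ in $D(\theta_0)$ to be integers, with $u\ge m+H'$ on $B^+$ and $u\le m-H'$ on $B^-$ for some integer $m$. Repeated use of Lemma 5.1(i) gives $U(r)\le U(r-u)+C$ for all $r$. By monotonicity,
$$U(N\mathbf 1+H'e)\le U((N-m)\mathbf 1)+C,\qquad U((N+m)\mathbf 1)\le U(N\mathbf 1-H'e)+C.$$
Hence $(N+m)\bar c-C\le U(N\mathbf 1)\le(N-m)\underline c+C$ for large $N$. This forces $\bar c=\underline c$ and proves (i).

(ii) Let player 1 choose rows uniformly for $k$ stages and play optimally afterwards. Then $W_n(q)\le Ck+\max_\tau EW_{n-k}(\pi_{k+1})$.

By (3.1) and the assumption on columns, $E\sqrt{\pi_{k+1}(\theta)\pi_{k+1}(\theta')}\le(1-\delta)^k$ for all $\tau$ and $\theta\ne\theta'$. So $\max_\theta\pi_{k+1}(\theta)\to1$ in probability, uniformly in $\tau$. For fixed $k$ the posterior takes finitely many values, all of them positive by regularity.

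Part (i), Lemma 3.1 and the identity $E\pi_{k+1}=q$ now give
$$\limsup_n\frac{W_n(q)}{\log n}\le\sum_\theta q(\theta)c(\theta)+o(1)\qquad(k\to\infty).$$
The lower bound is symmetric. □

**Computing the coefficient.** If each player had to refute his own rivals unaided, the costs would be
$$b_1=\min\Big\{\sum s_i\alpha_i:\ s\ge0,\ \sum s_if_i\ge1\text{ on }B^+\Big\},\qquad b_2=\min\Big\{\sum t_j\beta_j:\ t\ge0,\ \sum t_jg_j\ge1\text{ on }B^-\Big\}.$$
These are linear programs of the kind that appears in the one-player theory [1].

**Proposition 5.1** *Under the assumptions of Theorem 5.2(i):*

*(i) $-b_2\le c(\theta_0)\le b_1$, and $c(\theta_0)=b_1$ if $B^-$ is empty.*

*(ii) Suppose there is one rival on each side, and write $f_i=(f_i^+,f_i^-)$ and $g_j=(g_j^+,g_j^-)$. Let $\mathcal I^\circ=\{i:f_i^+>f_i^-\}$ and $\mathcal J^\circ=\{j:g_j^->g_j^+\}$. For $(i,j)\in\mathcal I^\circ\times\mathcal J^\circ$, solve $sf_i+tg_j=(1,1)$ and put $c_{ij}=s\alpha_i-t\beta_j$. Then*
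$$c(\theta_0)=\operatorname{median}\Big\{-b_2,\ \min_{i\in\mathcal I^\circ}\max_{j\in\mathcal J^\circ}c_{ij},\ b_1\Big\}.$$

Here $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Condition $D(\theta_0)$ says exactly that $\mathcal I^\circ$ and $\mathcal J^\circ$ are not both empty.

**Proof:** (i) Multiply an optimal $s$ by $N$ and round up. Lemma 5.1(i) gives $U(N\mathbf 1)\le b_1N+C+U(r)$ for some $r$ with $r^+=0$. From such a position only player 2 pays, so $U(r)\le0$. The lower bound is symmetric. If $B^-$ is empty, player 1 makes all the purchases and pays at least $b_1N$.

(ii) A direct computation shows that
$$c_{ij}\le\gamma\iff\frac{\alpha_i-\gamma f_i^+}{f_i^+-f_i^-}\le\frac{\beta_j+\gamma g_j^+}{g_j^--g_j^+}.\tag{5.1}$$
Each fraction involves only one of the indices. It follows that $\min_i\max_jc_{ij}=\max_j\min_ic_{ij}$. By (i) and symmetry, it suffices to fix $i\in\mathcal I^\circ$ and prove $c(\theta_0)\le\gamma$, where $\gamma=\max\{-b_2,\max_jc_{ij}\}$.

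Let player 1 always buy $i$. Let $\lambda$ be the larger of $-\gamma$ and the left fraction in (5.1). Then every purchase, with vector $z$, changes his net payment by at most $\gamma z^++\lambda(z^+-z^-)$. For his own purchases this is immediate. For those of player 2 it follows from (5.1) and $-\beta_j\le\gamma g_j^-$.

The accumulated information $Z$ satisfies $Z^--Z^+\le C$ throughout, and $Z^+\le Z^-$ whenever player 1 moves. At his last purchase, therefore, $Z=(M,M)+O(1)$ for some $M\le N$. (Take $M=0$ if there is no such purchase.) His net payment up to then is at most $\gamma M+C$. Afterwards player 2 pays at least $b_2(N-M)-C$. Thus $U(N\mathbf 1)\le\gamma N+C$. □

For example, take three parameters with
$$A_0=\begin{pmatrix}0&\beta\\-\alpha&0\end{pmatrix},\qquad A_+=\begin{pmatrix}0&1\\1&2\end{pmatrix},\qquad A_-=-A_+,\qquad \alpha,\beta>0.$$
Let all reward laws have the same support. Suppose that the upper left cell separates no parameters and that each other cell separates all three. Then Theorem 5.2(ii) applies, and $c(\pm)=0$ because these two parameters have no rivals. If $f^+>f^-$ and $g^->g^+$, then
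$$\lim_{n\to\infty}\frac{W_n(q)}{\log n}=q(0)\,\frac{\alpha(g^--g^+)-\beta(f^+-f^-)}{f^+g^--f^-g^+}.$$
If instead $f^+\le f^-$ and $g^->g^+$, the limit is $q(0)\alpha/f^+$, and player 1 bears the whole cost. Since $\mathcal L_n\ge|W_n|$, the order $\log n$ in Theorem 4.1 cannot be improved.

The last result of this section shows that Theorem 5.2(i) is false without Condition $D$.

**Theorem 5.3** *There is a model with five parameters and three actions per player, in which the parameter $0$ is regular and*
$$\liminf_{n\to\infty}\frac{W_n(q)}{\log_9n}=-\frac{q(0)}3,\qquad\limsup_{n\to\infty}\frac{W_n(q)}{\log_9n}=\frac{q(0)}3$$
*for an open set of priors on which $q(0)$ comes arbitrarily close to $1$.*

The construction uses an expanding spiral, a device familiar from non-uniqueness examples for reflection in an orthant [2].

**Proof:** Let $\Theta=\{0,1,2,3,4\}$, $\mathcal I=\{0,1,3\}$ and $\mathcal J=\{0,2,4\}$. Put $\omega_0=0$, $\omega_1=\omega_3=1$ and $\omega_2=\omega_4=3$. Put $u_0=0$ and
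$$u_1=(1,0,0,7),\quad u_2=(21,3,0,0),\quad u_3=(0,7,1,0),\quad u_4=(0,0,21,3).$$
Under the parameter $0$ the reward is $\omega_j-\omega_i$. Under $k\ge1$ it is $\omega_j-\omega_i$ with probability $9^{-u_i(k)-u_j(k)}$. Otherwise it is $(-1)^{k+1}(10+k)$, an *alarm* that reveals $k$.

Then $0$ is regular, $v(0)=0$, $B^+=\{1,3\}$ and $B^-=\{2,4\}$. We measure information in units of $\log9$, so that probe $k$ has price $\omega_k$ and vector $u_k$. Let $\zeta=(0,\frac12,2,\frac32)$. Consider any prior that satisfies, for some $\epsilon>0$,
$$\epsilon<q(k)\,|v(k)|\,9^{\zeta(k)}<1.1\,\epsilon,\qquad k=1,\dots,4.\tag{5.2}$$
Constants in this proof may depend on $q$.

*Step 1: the purchase game.* Put $\Phi(M)=U(M\mathbf 1-\zeta)$, and write positions as $M\mathbf 1-z$. The coordinates $z(1),z(3)$ are integers, while $z(2),z(4)$ lie in $\mathbb Z+\frac12$.

If $z(k)$ is a smallest coordinate and $z(k)<M$, then the owner of probe $k$ moves, and buying $k$ is optimal. Indeed, his other probe leaves $z(k)$ unchanged, so by induction he may as well buy $k$ right after it. By Lemma 5.1(i), buying $k$ first is at least as good.

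Let $m_s=2^s-2s$ for odd $s$, and $m_s=2^s-2s+\frac12$ for even $s$. Read indices of probes and coordinates cyclically in $\{1,2,3,4\}$. We claim that optimal play runs through phases $s=1,2,\dots$, where phase $s$ starts from
$$\big(z(s),z(s+1),z(s+2),z(s+3)\big)=\big(m_s,\ m_{s+1},\ m_{s+2},\ m_s+\tfrac12\omega_{s+3}\big).$$
This holds for $s=1$. Now
$$m_s+2^s-1=m_{s+1}+\tfrac12\omega_s,\qquad m_s+\tfrac12\omega_{s+3}+7(2^s-1)=m_{s+3}.$$
So $z(s)$ remains smallest for exactly $(2^s-1)/\omega_s$ purchases, which is an integer. These purchases cost $2^s-1$ and lead to the start of phase $s+1$. Summing the alternating payments gives
$$\Phi(M)=(-1)^{s+1}\big(M-\tfrac43\,2^s\big)+O(s),\qquad m_s<M\le m_{s+1}.$$
The lower and upper limits of $\Phi(M)/M$ are therefore $-\frac13$ and $\frac13$.

*Step 2: the repeated game.* Let $M=\log_9\big(n/(\log n)^2\big)$. It remains to show that $W_n(q)=q(0)\Phi(M)+O(\log\log n)$. We prove the upper bound. The lower bound follows by exchanging the roles of the players.

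Let $z_t=\zeta+\sum_{s<t}(u_{i_s}+u_{j_s})$. After an alarm, player 1 plays optimally in the revealed game. Before an alarm he proceeds in two parts.

1. While $\min z_t<M$, he plays $k$ if a smallest coordinate of $z_t$ has odd index $k$, and he plays $0$ otherwise.
2. Then he uses $O(\log\log n)$ probes to raise $z_t(1)$ and $z_t(3)$ to at least $\log_9n$, and plays $0$ from then on.

Altogether he probes $O(\log n)$ times. Against a pure strategy the alarm-free play is deterministic. Put $q^t(k)=q(k)9^{\zeta(k)-z_t(k)}$ along this play. The loss is at most
$$q(0)\sum_t(\omega_{i_t}-\omega_{j_t})+\sum_t\sum_{k\ge1}q^t(k)\,d_k(i_t,j_t).$$

Consider the double sum. A stage of the first part with $i_t\neq0$ contributes $O(9^{-z_t(i_t)})$ and raises $z_t(i_t)$ by at least $1$. Hence the stages with $i_t\ne0$, in both parts together, contribute $O(\log\log n)$.

A stage with $i_t=0$ contributes $F_t-\sum_kq^t(k)A_k(0,j_t)$, where $F_t=\sum_kq^t(k)v(k)$. Either $A_k(0,j_t)=\omega_{j_t}\ge0$, or $q^t(k)$ shrinks by a factor of at least $9$. So these stages contribute at most the sum of their $F_t$ plus a constant.

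In the second part these $F_t$ are at most $C/n$. In the first part the smallest coordinate has even index and lies at least $\frac12$ below both odd coordinates. So (5.2) gives $F_t\le-\frac\epsilon4\,9^{-M}=-\epsilon(\log n)^2/(4n)$.

If the first part never ends, the loss is at most $C\log n-\delta(\log n)^2$, which is below the required bound. If it ends, Lemma 5.1(i) shows that its payments $\omega_{i_t}-\omega_{j_t}$ sum to at most $\Phi(M)$. The second part adds at most $O(\log\log n)$. □

## 6 Proof of Theorem 5.1

We construct a strategy of player 1 that gives the upper bound. He simulates the purchase game and carries out each purchase slowly, so that simultaneous probes are negligible. A small correction to his mixed action penalizes player 2 for departing from the frequencies $y^*$. The correction is an online gradient step. Adjustments of this kind around an equilibrium are used in [11, 16].

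**Lemma 6.1** *There is a linear map $\eta$ from $\mathbb R^{\mathcal J^*}$ to the vectors with zero sum supported on $\mathcal I^*$, such that*
$$d(\eta(S),j)=\langle S,\mathbf 1_j-y^*\rangle\qquad(j\in\mathcal J^*).$$
*Consequently, for each probe $i$, the vector $\xi_i=\mathbf 1_i-x^*-\eta\big((d(i,j))_{j\in\mathcal J^*}\big)$ satisfies $d(\xi_i,j)=\alpha_i$ for all $j\in\mathcal J^*$.*

**Proof:** Let $D$ be the restriction of $d$ to $\mathcal I^*\times\mathcal J^*$, so that $Dy^*=0$ and $x^*D=0$. Suppose $Dz=0$. Since all $\alpha_i$ are positive, the normalization of $y^*+\lambda z$ is optimal for small $\lambda$. Uniqueness shows that $z$ is a multiple of $y^*$.

Hence the row space of $D$ is the orthogonal complement of $y^*$. It contains the vector $(\langle S,\mathbf 1_j-y^*\rangle)_j$. Choose a preimage depending linearly on $S$, and subtract a multiple of $x^*$ to make its sum zero. □

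The constant $H$ will be fixed in Lemma 6.2. Given $N\ge H$, we take $\rho>0$ small, then $\epsilon$ small, and then $n$ large. The constants $C,\delta$ depend on none of $H,N,\rho,\epsilon,n$. Put
$$\ell=(\log n)/N,\qquad K=\lceil\ell/\rho^2\rceil.$$
We also use a dummy label $0$, with $\xi_0=0$, $\alpha_0=0$ and $f_0=0$.

A stage is *ordinary* if $j_t\in\mathcal J^*$. A *block with label $i$* lasts until it contains $K$ ordinary stages. During the block player 1 uses
$$x_t=x^*+\frac\ell K\,\xi_i-\frac\rho K\,\eta(S_t),$$
where $S_t$ is the sum of $\mathbf 1_{j_s}-y^*$ over the earlier ordinary stages of the block. We write $S$ for the final value of this sum. For small $\rho$, $x_t$ is a mixed action with $x_t\ge x^*/2$ and $\|x_t-x^*\|\le C\rho$.

**The strategy.** Player 1 keeps a virtual position $\hat r$, initially $\hat r_0=r+He$.

- Let $n_j$ count the uses of probe $j$ by player 2. Each time $\lfloor n_j/\ell\rfloor$ increases, $g_j$ is subtracted from $\hat r$.
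- Play begins with a block labelled $0$.
- If no block is running and player 1 is the mover at $\hat r$, he selects an optimal purchase $i$, subtracts $f_i$ from $\hat r$, and starts a block labelled $i$.
- If no block is running and he is not the mover, he plays $x^*$. Such a stage is *idle*.

A stage is *busy* unless it is both idle and ordinary. Define
$$M_t(\theta)=\sum_{s<t,\ s\text{ busy}}\Big[\log\frac{p_{\theta_0,i_s,j_s}(a_s)}{p_{\theta,i_s,j_s}(a_s)}-I_\theta(x_s,j_s)\Big].$$
Let $T$ be the first $t\le n$ at whose beginning one of the following holds, with $T=n+1$ if there is none:

(E1) $\pi_t(\theta_0)<\frac12$.

(E2) $|M_t(\theta)|>\ell$ for some $\theta$.

(E3) $\sum_jn_j\ge\ell/\rho$.

(E4) A block has just ended with $\|S\|_2>\rho^{1/3}K$.

From stage $T$ on, player 1 plays optimally in $\Gamma_{n-T+1}(\pi_T)$.

Fix a strategy of player 2. All coordinates of $\hat r_0$ are at most $2N$. Hence $|U(\hat r_0)|\le CN$, there are at most $CN$ blocks, and there are at most $K'=CN\ell/\rho^2$ busy stages before $T$. Put
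$$F_t=\sum_{\theta\in B}\pi_t(\theta)\big(v(\theta)-v(\theta_0)\big).$$

**Lemma 6.2** *The constant $H$ can be chosen so that at every idle stage $t<T$, we have $F_t\le C/n$ if $\hat r$ is terminal, and $F_t\le-\delta\exp(\ell)/n$ otherwise.*

**Proof:** For $\theta\in B$ let $R_t(\theta)=\ell^{-1}\log\big(n\pi_t(\theta)/\pi_t(\theta_0)\big)$. Only busy stages change this quantity, so
$$\ell R_t(\theta)=\ell r(\theta)-\log q(\theta_0)-M_t(\theta)-\sum_{s<t,\ s\text{ busy}}I_\theta(x_s,j_s).$$

At an idle stage all earlier blocks are complete. Since $I_\theta$ vanishes on $\mathcal I^*\times\mathcal J^*$ and (E4) has not occurred, the ordinary stages of a block labelled $i$ contribute $\ell f_i(\theta)+O(\rho^{1/3}\ell)$ to the last sum. For small $\rho$, these errors total at most $\ell$.

Each probe $j$ of player 2 contributes $g_j(\theta)+O(\rho)$, and there are fewer than $\ell/\rho$ such probes. Together they contribute $\ell\sum_j\lfloor n_j/\ell\rfloor g_j(\theta)+O(\ell)$. Therefore
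$$|R_t(\theta)-\hat r(\theta)+He(\theta)|\le C_1,$$
where $C_1$ depends only on the model. Take $H=C_1+1$. Then $R_t\le\hat r-1$ on $B^+$ and $R_t\ge\hat r+1$ on $B^-$.

Now use $\pi_t(\theta)=\pi_t(\theta_0)\exp(\ell R_t(\theta))/n$. If $\hat r$ is terminal, each positive term of $F_t$ is at most $C/n$. Otherwise $\hat r^-\ge\hat r^+$ and $\hat r^->0$, and so
$$F_t\le\frac{\pi_t(\theta_0)}n\exp(\ell\hat r^-)\big(C\exp(-\ell)-\delta\exp(\ell)\big).$$
Since $\pi_t(\theta_0)\ge\frac12$, the claim follows for large $n$. □

**Lemma 6.3** *The expected total loss is at most $EZ+C\ell$, where*
$$Z=\sum_{t<T}d(x_t,j_t)+\sum_{t<T,\ t\text{ idle}}F_t+C_0\log n\cdot\mathbf 1\{T\le n\}.$$

**Proof:** By Lemma 3.1, the last term covers the stages from $T$ on. For $t<T$, the expected one-stage loss given $(h_t,i_t,j_t)$ is
$$d(i_t,j_t)+\sum_\theta\pi_t(\theta)\big(v(\theta)-v(\theta_0)\big)+\sum_\theta\pi_t(\theta)\,(A_{\theta_0}-A_\theta)(i_t,j_t).$$
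In expectation we may replace $d(i_t,j_t)$ by $d(x_t,j_t)$. Since $\pi_t(\theta_0)\ge\frac12$, the third term is at most $C\Delta_t$, and Lemma 3.2 bounds its expected sum.

Over the block stages, the second term has expected sum at most $CK'\,P(\tilde\theta\ne\theta_0)\le C\epsilon K'$. This is at most $\ell$ for small $\epsilon$.

At idle stages the second term equals $F_t$ plus contributions from parameters $\theta$ that are separated from $\theta_0$ by some cell $(i,j)\in\mathcal I^*\times\mathcal J^*$. Fix such a $\theta$. Let $t_1$ be the stage following the first block, and suppose $t_1<T$. Then column $j$ was used at least $y_j^*K/2$ times in that block, each time against $x_t\ge x^*/2$.

The log-likelihood ratio of $\theta_0$ to $\theta$ at $t_1$ is thus at least $\delta K-\ell$, which exceeds $\log n$ for small $\rho$. So $\pi_{t_1}(\theta)\le1/n$. By the martingale property, the expected sum of $\pi_t(\theta)$ over the idle stages is at most $1$. □

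We now bound $Z$. At an ordinary stage of a block labelled $i$, Lemma 6.1 gives
$$d(x_t,j_t)=\frac\ell K\,\alpha_i-\frac\rho K\,\langle S_t,\mathbf 1_{j_t}-y^*\rangle.$$
Since $\|\mathbf 1_j-y^*\|_2^2\le2$, the inner products in a block sum to at least $\frac12\|S\|_2^2-K$. This also holds for a block cut short by $T$. An ordinary idle stage has $d(x_t,j_t)=0$, and a probe $j$ of player 2 has $d(x_t,j)\le-\beta_j+C\rho$. Summing over all stages before $T$,
$$\sum_{t<T}d(x_t,j_t)\le\ell\sum_{\text{blocks}}\alpha_i-\sum_j\beta_jn_j-\frac\rho{2K}\sum_{\text{blocks}}\|S\|_2^2+C\ell.\tag{6.1}$$
There are four cases.

*(a) $T=n+1$ and the final $\hat r$ is terminal.* Each purchase of player 1 lowers $U(\hat r)$ by exactly $\alpha_i$. By Lemma 5.1(i), each subtraction of $g_j$ raises it by at most $\beta_j$. Hence $\sum\alpha_i-\sum_j\beta_j\lfloor n_j/\ell\rfloor\le U(\hat r_0)$. With (6.1) and Lemma 6.2 this gives $Z\le\ell U(\hat r_0)+C\ell$.

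*(b) $T=n+1$ and the final $\hat r$ is not terminal.* Then $\hat r$ was never terminal, and at least $n-K'\ge n/2$ stages were idle. By Lemma 6.2, $Z\le CN\ell-\delta\exp(\ell)$. This is at most $\ell U(\hat r_0)$ for large $n$.

*(c) (E3) or (E4) occurs at $T\le n$.* One of the negative terms in (6.1) has size at least $\delta\rho^{-1/3}\ell$. Thus $Z\le CN\ell-\delta\rho^{-1/3}\ell$, which is at most $\ell U(\hat r_0)$ for small $\rho$.

*(d) (E1) or (E2) occurs at $T\le n$.* Here $Z\le\ell U(\hat r_0)+CN\ell$. The maximal inequality for the martingale $1-\pi_t(\theta_0)$ bounds the probability of (E1) by $2\epsilon$. Under $\theta_0$, the process $M_{t\wedge T}(\theta)$ is a martingale, because whether a stage is busy is determined by $(h_t,j_t)$. Its increments are bounded and at most $K'$ of them are nonzero. Hence (E2) has probability at most $\epsilon+CK'/\ell^2$. For small $\epsilon$ and large $n$, case (d) has probability at most $1/N$.

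Combining the cases gives $EZ\le\ell U(\hat r_0)+C\ell$. By Lemma 6.3,
$$W_n(q)\le\ell\big(U(r+He)+C\big).$$

The rule for ties in the purchase game entered only through the weak inequality $\hat r^-\ge\hat r^+$ at idle stages. The same proof therefore applies with the players exchanged, and gives $W_n(q)\ge\ell\big(U(r-He)-C\big)$. □

## 7 Concluding Remarks

For most priors, two uninformed adversaries who play optimally have only logarithmic loss under each parameter. Near a regular parameter, their net payment for information is governed by a game in which the player with the least refuted rival must experiment next. That game may settle into a fixed division of the cost, or it may produce ever longer alternating phases.

Several questions remain open. Theorem 4.1 allows the exceptional priors to depend on $n$, and we have not shown that almost every prior has polylogarithmic loss at all large horizons. The results of Section 5 do not cover parameters with several optimal mixed actions. Finally, the oscillation in Theorem 5.3 uses rewards that can reveal the parameter outright. We do not know whether it can occur when all reward laws have the same support.
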